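# Two sample test for covariance matrices under a communication constraint: minimax rates for all dimensions and sample sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test of equality of two $p\times p$ covariance matrices when the samples, of sizes $n_1\ge n_2\ge2$, are held at two sites that share randomness and communicate $b$ bits. We assume that the covariance matrices have bounded operator norm and that quadratic forms of the observations satisfy a variance bound. Put $\mathsf N=\min\{n_1,\max(p,n_2)\}$. For all $p\ge2$ and all $b$ above a constant, the smallest detectable value of $\|\Sigma_1-\Sigma_2\|_F^2$ is, up to constant factors,

$$
\min\Big\{p,\ \frac p{n_2}+\frac{p^2}{\sqrt{b(\mathsf Nn_2+b)}}\Big\}
\qquad\text{and}\qquad
\min\Big\{p,\ \frac p{n_2}+\frac{p^2}{\sqrt{b\,\mathsf N\,(n_2+\min(b,p))}}\Big\}.
$$

The first rate is for tests that compare separately computed summaries of the two samples. The second is for arbitrary interactive protocols, and one message from the smaller sample attains it. The lower bounds hold already for Gaussian populations. They rest on an inequality that limits what a protocol can learn about the inner product of two Wishart matrices of arbitrary ranks.

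## 1 Introduction

Let $\mathcal X=\{\mathbf x_a\}_{a\le n_1}$ and $\mathcal Y=\{\mathbf y_a\}_{a\le n_2}$ be independent samples in $\mathbb R^p$ with population covariance matrices $\Sigma_1$ and $\Sigma_2$. We consider

$$
\mathbf H_0:\Sigma_1=\Sigma_2\qquad\text{against}\qquad \mathbf H_a(\theta):\|\Sigma_1-\Sigma_2\|_F^2\ge\theta. \tag{1.1}
$$

Ding, Hu and Wang [9] proposed a test of $\mathbf H_0$ for the ultra-high dimensional regime, where $p$ is polynomially larger than both sample sizes and the sizes need not be comparable. Their test never forms an inner product between observations from different samples. It reduces each sample to a few local eigenvalue statistics and compares these. Their paper ends by asking about a distributed implementation.

This economy has a price. Rotating one sample changes none of those statistics. Hence, for Gaussian populations with the same spectrum, the power equals the size, however far apart the two matrices are.

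Could other short summaries do better? How long must they be to match a test that sees all the data? Does it help if the two sites can exchange messages? We answer these questions up to constant factors.

### 1.1 Some related results

When the data can be pooled, Li and Chen [17] test (1.1) with an unbiased estimator of $\|\Sigma_1-\Sigma_2\|_F^2$, and Cai, Liu and Xia [3] treat sparse differences. Cai and Ma [4] found the minimax rate $p/n$ for the one sample problem when $p/n$ is bounded.

Under communication constraints, minimax rates are known for detecting a Gaussian mean common to all machines [1, 20]. Work on covariance matrices has addressed the detection of one correlated pair of coordinates [7], and estimation when the coordinates are divided among sites [18].

The closest statistical result is due to Andoni, Malkin and Shekel Nosatzki [2]. They determine the two-party communication cost of comparing discrete distributions, up to logarithmic factors, for equal sample sizes and constant separation. To our knowledge, the rates for (1.1) were not known for any of the classes of protocols considered here.

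On the technical side, the sharp theory for the inner product of two vectors is in [6, 11, 13]. Covariance matrices lead to functions that are quadratic in the input of each site. For a class of such functions, Girish, Sinha, Tal and Wu [11] obtained a bound of order $b^{3/2}$, up to logarithms.

Recently Wang [21] proved the sharp square-root lower bound for the vector-in-subspace problem, improving [15] and matching [19]. His proof concerns one Gaussian vector against a Gaussian matrix. It expands a Wick-ordered even power whose mean vanishes and whose leading term is nonnegative. We use the same device. Our problem has Wishart matrices at both sites, and the rates depend on obtaining the correct power of each rank.

### 1.2 An overview of the results

Write $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. Define

$$
\mathcal J_{\rm sim}(m,n)=b(mn+b),\qquad \mathcal J_{\rm int}(m,n)=b\{mn+(m+n)(b\wedge p)\}. \tag{1.2}
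$$

The subscripts refer to simultaneous messages and to interactive protocols. A statement without a subscript holds for each of the two classes. Put

$$
\mathsf N=n_1\wedge(p\vee n_2),\qquad \mathsf r=\frac p{n_2}+\frac{p^2}{\sqrt{\mathcal J(\mathsf N,n_2)}}. \tag{1.3}
$$

Under the moment conditions of Assumption 3.1, and for $b$ above a constant, Theorem 3.1 shows that the detection boundary is of order $p\wedge\mathsf r$. When $n_2\le n_1\le p$ and $n_2\to\infty$, this has three consequences.

1. Separate summaries attain the pooled-data rate $p/n_2$ only if $b$ is at least of order $pn_2$. This is the number of entries in the whole smaller sample.
2. One message attains that rate with order $pn_2/\sqrt{n_1}+pn_2^2/n_1$ bits. If $n_2^2\ll n_1$, this is fewer than the number of coordinates of one observation.
3. Further rounds of communication improve the rate by at most a constant factor.

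The main work is the lower bound, which has three components.

- We rotate one population by a Brownian motion on the orthogonal group. This reduces the problem to a mixed derivative of the power function, computed under a product measure.
- We bound that derivative in Theorem 3.4. The proof splits the data at each site in two, and conditions on the first part at one site and the second part at the other.
- When $n_1>p\vee n_2$, we reveal $\Sigma_1$ to the first site and use Wishart conjugacy to represent this knowledge by a sample of size $O(p+n_2)$.

### 1.3 Organization of the paper

Section 2 constructs the tests, Section 3 states the theorems, and Section 4 discusses their limits. All technical proofs are in Appendix A.

## 2 Methodology

Site 1 holds $\mathcal X$ and site 2 holds $\mathcal Y$. We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\operatorname{off}(A)$ for the matrix $A$ with its diagonal set to zero.

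### 2.1 Construction of test statistics

For a real number $t$, let $[t]=\lfloor t+\xi\rfloor$, where $\xi$ is uniform on $[0,1)$ and is drawn afresh at every use. This rounding is unbiased. Its error has modulus at most $1$ and variance at most $1/4$.

For $2\le d\le p$, the sites share a $d\times p$ matrix $\Phi$ with independent $\mathcal N(0,1/p)$ entries. From $k$ of its observations, a site forms a symmetric $d\times d$ *sketch* $\widehat S$ with zero diagonal, in one of two ways.

- **Type M** rounds the matrix. For $j<l$, put $\widehat S_{jl}=k^{-1/2}\big[k^{-1/2}\sum_{a\le k}(\Phi\mathbf x_a)_j(\Phi\mathbf x_a)_l\big]$. This sketch is described by $d(d-1)/2$ integers.
- **Type V** rounds the vectors. Put $w_a=[\Phi\mathbf x_a]$ coordinatewise and $\widehat S=\operatorname{off}\big(k^{-1}\sum_{a\le k}w_aw_a^\top\big)$. This sketch is described by $dk$ integers.

Let $\widehat S_i$ be the sketch of site $i$, built from $k_i$ observations. Following the decomposition in [17], define

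$$
\widehat a_1=\frac1{n_1(n_1-1)}\sum_{a\ne a'}(\mathbf x_a^\top\mathbf x_{a'})^2,\qquad
\widehat c=\frac{p^2}{d(d-1)}\langle\widehat S_1,\widehat S_2\rangle,\qquad
\mathbb T=\widetilde a_1+\widetilde a_2-2\widehat c. \tag{2.1}
$$

Here $\widehat a_2$ is defined likewise from $\mathcal Y$. The number $\widetilde a_i$ is $\widehat a_i\wedge L^2p$ rounded down to a multiple of $p/b$, where $L$ is the constant in Assumption 3.1.

Integers are sent by their index in $\mathcal W_j=\{w\in\mathbb Z^j:\|w\|_1\le Mj\}$, where $M$ is a large constant. This takes $O(j)$ bits, because

$$
|\mathcal W_j|\le\sum_{w\in\mathbb Z^j}e^{Mj-\|w\|_1}\le(3e^M)^j. \tag{2.2}
$$

A list outside $\mathcal W_j$ is replaced by zero.

### 2.2 Test procedure

Put $\ell=\lfloor c_0b\rfloor$ for a small constant $c_0$. We use three designs.

| Design | $d$ | Site 2 | Site 1 | Order of $d^2k_1k_2$ |
|---|---|---|---|---|
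| I | $\lfloor\sqrt\ell\rfloor\wedge p$ | M, $k_2=n_2$ | M, $k_1=\mathsf N$ | $\mathsf Nn_2(b\wedge p^2)$ |
| II | $\ell\wedge p$ | V, $k_2=\lfloor\ell/d\rfloor\wedge n_2$ | V, $k_1=k_2$ | $(b\wedge pn_2)^2$ |
| III | $\ell\wedge p$ | as in II | V, $k_1=\mathsf N$ | $\mathsf N(b\wedge p)(b\wedge pn_2)$ |

**Algorithm 2.1 (the case $n_2\le p$).**

*Step one.* In the simultaneous model choose between I and II. In the interactive model choose between I and III. Take the design with the larger $d^2k_1k_2$.

*Step two.* Site 2 sends $\widetilde a_2$ and $\widehat S_2$. In the simultaneous model, site 1 also sends $\widetilde a_1$ and $\widehat S_1$. In the interactive model, site 1 computes $\mathbb T$ itself and announces the decision.

*Output.* Reject if $\mathbb T>C_1\mathsf r$, where $C_1$ is a large constant.

When $n_2>p$ the integers in a sketch may be large, but their differences between the sites are small under $\mathbf H_0$. We recover these differences by linear hashing, an idea of Körner and Marton [16].

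**Algorithm 2.2 (the case $n_2>p$).**

*Step one.* Take $d=\lfloor\sqrt\ell\rfloor\wedge p$, $k=\lfloor n_2/2\rfloor$ and $j=d(d-1)$. Site $i$ forms two type M sketches $\widehat S_i,\widehat S_i'$ from disjoint subsamples of size $k$, using the same $\Phi$. It lists their integers as $a_i\in\mathbb Z^j$.

*Step two.* Let $\zeta$ be shared and uniform on $[0,1)^j$. Site $i$ sends the first $s=\lceil C_2j\rceil$ binary digits of $\zeta^\top a_i \bmod 1$, where $C_2$ is a large constant.

*Step three.* Find all $w\in\mathcal W_j$ for which $\zeta^\top w$ is within $2^{-s}$, modulo $1$, of the difference of the messages. Reject unless there is exactly one. If there is, treat it as $a_1-a_2$ and read off $D=\widehat S_1-\widehat S_2$ and $D'=\widehat S_1'-\widehat S_2'$.

*Output.* Reject if $\langle D,D'\rangle>C_1d/k$.

**Remark 2.1.** Design I is a linear sketch, in the spirit of [2]. For $b\le p$, Design III discards all but one observation of the smaller sample when it estimates the cross term. It is then related to the compression of a single vector in [12, 19]. Theorem 3.1 shows that this is rate optimal for $n_2\le b\le p$.

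## 3 Theoretical guarantees

Constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $\asymp$ depend only on $L$ and on the error level $\alpha\in(0,1)$.

### 3.1 Some background on the model and the protocols

**Assumption 3.1.** We have $p\ge2$ and $n_1\ge n_2\ge2$. The two samples are independent, and each is i.i.d. with mean zero. For a known constant $L\ge8$, an observation $\mathbf x$ from either population, with covariance matrix $\Sigma$, satisfies

$$
\|\Sigma\|\le L,\qquad \operatorname{Var}(\mathbf x^\top A\mathbf x)\le L\|A\|_F^2\quad\text{for all symmetric }A.
$$

**Remark 3.1.** This includes Gaussian populations with $\|\Sigma\|\le2$. For suitable $L$, it includes the independent components model of [9], and needs only four of the moments assumed there. The two laws may differ under $\mathbf H_0$, and $\Sigma$ may be singular.

A deterministic *interactive protocol* is a binary tree of depth at most $b$. At each node, a designated site sends one bit that is a Borel function of its data. The leaf reached is the *transcript* $\Pi$. It takes at most $2^b$ values, and each event $\{\Pi=\pi\}$ is a rectangle $\mathcal A_\pi\times\mathcal B_\pi$ in the data of the two sites.

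The protocol is *simultaneous* if $\Pi=(\Pi_1,\Pi_2)$, where $\Pi_i$ depends only on the data of site $i$. A *randomized* protocol also depends on a shared seed that is independent of the data. The decision $\phi\in\{0,1\}$ is a function of the transcript and the seed.

The *risk at $\theta$* is

$$
\sup_{\mathbf H_0}\mathbb P(\phi=1)+\sup_{\mathbf H_a(\theta)}\mathbb P(\phi=0).
$$

The suprema range over populations satisfying Assumption 3.1, and an empty supremum is zero. Let $\theta^*_{\rm sim}$ and $\theta^*_{\rm int}$ be the infima of those $\theta$ at which some randomized $b$-bit protocol of the given class has risk at most $\alpha$.

### 3.2 The minimax rates

**Theorem 3.1.** Suppose Assumption 3.1 holds. There is $b_0=b_0(\alpha,L)$ such that, for all $p,n_1,n_2$ and all $b\ge b_0$,

$$
\theta^*_{\rm sim}\asymp p\wedge\Big(\frac p{n_2}+\frac{p^2}{\sqrt{b(\mathsf Nn_2+b)}}\Big),\qquad
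\theta^*_{\rm int}\asymp p\wedge\Big(\frac p{n_2}+\frac{p^2}{\sqrt{b\,\mathsf N\,(n_2+b\wedge p)}}\Big).
$$

*Proof.* The right-hand sides are of order $p\wedge\mathsf r$, since $\mathsf N\ge n_2$. The alternative is empty for $\theta>L^2p$, so $\theta^*\le L^2p$. Now apply Theorems 3.2 and 3.3 below. ∎

**Corollary 3.1.** Suppose Assumption 3.1 holds. Consider a sequence of problems with $n_2\le n_1\le p$, $n_2\to\infty$ and $b\ge b_0$. The following conditions are necessary and sufficient.

| | For $\theta^*=o(p)$ | For $\theta^*=O(p/n_2)$ |
|---|---|---|
| Simultaneous | $b\gg p\wedge\dfrac{p^2}{n_1n_2}$ | $b\gtrsim pn_2$ |
| Interactive | $b\gg\dfrac p{\sqrt{n_1}}\wedge\dfrac{p^2}{n_1n_2}$ | $b\gtrsim\dfrac{pn_2}{\sqrt{n_1}}+\dfrac{pn_2^2}{n_1}$ |

*Proof.* By Theorem 3.1, the two properties are equivalent to $\mathcal J(n_1,n_2)\gg p^2$ and to $\mathcal J(n_1,n_2)\gtrsim p^2n_2^2$. Solve for $b$, using $n_2\le n_1\le p$. ∎

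**Remark 3.2.** Take $n_1\asymp n_2\asymp\sqrt p$. Separate summaries need order $p$ bits before they can detect every difference with $\|\Sigma_1-\Sigma_2\|_F^2\ge cp$, for a small constant $c$. One message needs order $p^{3/4}$ bits. Thus no other choice of very short summaries removes the blind spot of the eigenvalue test. This is consistent with the power analysis of [9], which concerns alternatives that change spectral moments.

### 3.3 Power analysis

We first record what the algorithms achieve.

**Theorem 3.2.** Suppose Assumption 3.1 holds and $b\ge b_0$. For suitable constants, the applicable algorithm of Section 2 uses at most $b$ bits and has risk at most $\alpha$ at $\theta=C\mathsf r$. In the interactive model it needs only one message from site 2, followed by the decision.

The next theorem shows that no protocol does better.

**Theorem 3.3.** Let $p\ge2$, $n_1\ge n_2\ge2$ and $b\ge1$. There is $c=c(\alpha)>0$ such that every randomized $b$-bit protocol has risk greater than $\alpha$ at $\theta=c(p\wedge\mathsf r)$. This holds even if both populations are Gaussian with spectra in $[1/2,2]$.

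If $p\ge p_0(\alpha)$, the same conclusion holds at $\theta=c\big(p\wedge p^2\mathcal J(\mathsf N,n_2)^{-1/2}\big)$ under the further restriction that $\Sigma_1$ and $\Sigma_2$ have identical eigenvalues.

Its main ingredient is the following inequality. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

**Theorem 3.4.** Let $p,m,n,b$ be positive integers. Let $X_1,X_2\in\mathbb R^{p\times m}$ and $Y_1,Y_2\in\mathbb R^{p\times n}$ be independent and standard Gaussian, and put

$$
\mathsf H=\langle X_1X_2^\top,Y_1Y_2^\top\rangle=\langle X_1^\top Y_1,X_2^\top Y_2\rangle .
$$

Let $\Pi$ be the transcript of a deterministic $b$-bit protocol in which site 1 holds $(X_1,X_2)$ and site 2 holds $(Y_1,Y_2)$. Then, for an absolute constant $C$,

$$
\mathbb E\big(\mathbb E[\mathsf H\mid\Pi]\big)^2\le C\,\mathcal J(m,n).
$$

*Proofs.* See Sections A.2, A.4 and A.3, respectively.

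## 4 Discussions

Theorem 3.1 gives the statistical cost of keeping two samples apart. It also shows how unequal sizes matter. With pooled data the rate depends only on $n_2$. With limited communication, observations at the larger site can replace bits, until their number reaches $p\vee n_2$.

The results have several limits. They determine the rates up to constants and not the exact asymptotic power. The tests use shared randomness and a known $L$, and their thresholds are conservative. We have not studied them numerically. Unbounded spectra and more than two sites are not covered.

## A Technical proof

### A.1 Preliminary results

Write $|\xi|_q=(\mathbb E|\xi|^q)^{1/q}$, and let $u\otimes u$ be the operator $w\mapsto\langle u,w\rangle u$. In Sections A.1 and A.3 all constants are absolute.

We use two standard bounds, Gaussian concentration and the Hanson–Wright inequality. For a standard Gaussian vector $z$, a nonnegative Lipschitz function $F$, a matrix $M$ and $q\ge2$,

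$$
|F(z)|_q\le\mathbb EF(z)+C\sqrt q\operatorname{Lip}(F),\qquad |z^\top Mz-\operatorname{Tr}M|_q\le C(\sqrt q\|M\|_F+q\|M\|). \tag{A.1}
$$

**Lemma A.1.** Let $x$ be standard Gaussian in a Euclidean space. Suppose $\mathbb P(x\in\mathcal A)=e^{-h}>0$, and put $u=\mathbb E[x\mid x\in\mathcal A]$. Then $\mathbb E[x\otimes x\mid x\in\mathcal A]=I+P+Q$ with symmetric $P,Q$ satisfying

$$
P\succeq u\otimes u,\qquad\operatorname{Tr}P\le4h,\qquad\|Q\|\le1,\qquad\|Q\|_F^2\le8h .
$$

*Proof.* Let $\Gamma$ be the conditional covariance, with eigenvalues $\lambda_j$, and put $\psi(\lambda)=\lambda-1-\log\lambda$. The conditional law has relative entropy $h$ with respect to the law of $x$. A Gaussian law minimizes this relative entropy among laws with given mean and covariance. Hence

$$
\|u\|^2+\sum_j\psi(\lambda_j)\le2h .
$$

We have $\psi(\lambda)\ge(\lambda-1)^2/4$ for $\lambda\le2$, and $\psi(\lambda)\ge1/4+(\lambda-2)/2$ for $\lambda\ge2$. Take $P=u\otimes u+(\Gamma-2I)_+$ and $Q=\Gamma-I-(\Gamma-2I)_+$. ∎

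For $Z\in\mathbb R^{p\times n}$, define $\mathcal L_Z:\mathbb R^{p\times m}\to\mathbb R^{m\times n}$ by $\mathcal L_Zu=u^\top Z$.

**Lemma A.2.** Let $Z$ be standard Gaussian, and let $B$ be a fixed linear map from a Euclidean space into $\mathbb R^{p\times m}$. Then $\mathbb E\|\mathcal L_ZB\|_F^2=n\|B\|_F^2$, and for $q\ge2$,

$$
\big|\,\|\mathcal L_ZB\|\,\big|_q\le C\big(\sqrt{n+q}\,\|B\|+\|B\|_F\big), \tag{A.2}
$$

$$
\big|\,\|\mathcal L_ZB\|_F\big|_q\le\sqrt n\,\|B\|_F+C\sqrt q\,\big(\|B\|_F\wedge\sqrt m\,\|B\|\big). \tag{A.3}
$$

*Proof.* The identity follows from $\mathbb E\|u^\top Z\|_F^2=n\|u\|_F^2$. Since $\|\mathcal L_Z\|\le\|Z\|_F$ and $\|\mathcal L_Z\|_F=\sqrt m\|Z\|_F$, the two norms are Lipschitz functions of $Z$ with constants $\|B\|$ and $\|B\|_F\wedge\sqrt m\|B\|$. Thus (A.1) gives (A.3), and it reduces (A.2) to a bound on $\mathbb E\|\mathcal L_ZB\|^2$.

Suppose first that $B$ has rank at most $n$. The unit sphere of $(\ker B)^\perp$ has a $1/2$-net with at most $5^n$ points. At each point $w$, the variable $\|\mathcal L_ZBw\|_F$ has mean at most $\sqrt n\|B\|$ and is $\|B\|$-Lipschitz. Concentration and a union bound give $\mathbb E\|\mathcal L_ZB\|^2\le Cn\|B\|^2$.

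In general, split the singular value decomposition as $B=\sum_jB_j$, using consecutive groups of $n$ singular values in decreasing order. Then $BB^*=\sum_jB_jB_j^*$ and $n\|B_{j+1}\|^2\le\|B_j\|_F^2$. Therefore

$$
\mathbb E\|\mathcal L_ZB\|^2\le\sum_j\mathbb E\|\mathcal L_ZB_j\|^2\le C(n\|B\|^2+\|B\|_F^2).\qquad∎
$$

Let $A$ be a symmetric operator on $\mathbb R^{p\times m}$, with $p\times p$ blocks $A_{aa'}$ for $a,a'\le m$. Define operators on $\mathbb R^{m\times n}$ by

$$
A[Z]=\mathcal L_ZA\mathcal L_Z^*,\qquad\overline A=(\operatorname{Tr}A_{aa'})_{a,a'}\otimes I_n,\qquad A\{Z\}=A[Z]-\overline A .
$$

The entry of $A[Z]$ indexed by $(a,c),(a',c')$ is $z_c^\top A_{aa'}z_{c'}$, where $z_c$ is a column of $Z$. So $\overline A=\mathbb EA[Z]$ for standard Gaussian $Z$. With $A^\sharp=\sum_aA_{aa}$, we have

$$
\operatorname{Tr}A[Z]=\operatorname{Tr}(Z^\top A^\sharp Z),\qquad\|A^\sharp\|\le m\|A\|,\qquad\|A^\sharp\|_F\le\sqrt m\|A\|_F. \tag{A.4}
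$$

If $Z'$ is an independent copy of $Z$, then $Z_\pm=(Z\pm Z')/\sqrt2$ are independent and standard Gaussian, and

$$
A\{Z\}=2\,\mathbb E\big[\mathcal L_{Z_+}A\mathcal L_{Z_-}^*\mid Z\big]. \tag{A.5}
$$

**Lemma A.3.** Let $s\ge1$ and put

$$
q=4b,\qquad \mathsf a=n+b,\qquad \mathsf t=b(n+b\wedge m).
$$

Let $P,Q$ be symmetric operators on $\mathbb R^{p\times m}$ with $P\succeq0$, $\operatorname{Tr}P\le4bs$, $\|Q\|\le1$ and $\|Q\|_F^2\le8bs$. For standard Gaussian $Z$, put $R=Q\{Z\}-\overline P$. Then

$$
\big|\,\|R\|\,\big|_q\le Cs\,\mathsf a,\qquad\big|\,\|R\|_F\big|_q\le Cs\sqrt{\mathsf{at}},
$$

$$
|\operatorname{Tr}R|_q\le Cs\,b(n+m),\qquad|\operatorname{Tr}P[Z]|_q\le Cs\,b(n+b).
$$

*Proof.* We have $\|\overline P\|\le4bs$, $\|\overline P\|_F\le4bs\sqrt n$ and $\operatorname{Tr}\overline P\le4bsn$. These are within the stated bounds.

Put $B=Q\mathcal L_{Z_-}^*$. Applying Lemma A.2 to $B^*=\mathcal L_{Z_-}Q$ gives

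$$
\big|\,\|B\|\,\big|_q\le C\sqrt{s\mathsf a},\qquad\big|\,\|B\|_F\big|_q\le C\sqrt{sb\mathsf a}.
$$

Apply Lemma A.2 again to $\mathcal L_{Z_+}B$, conditionally on $Z_-$. By (A.5) and Jensen's inequality,

$$
\big|\,\|Q\{Z\}\|\,\big|_q\le C\sqrt s\,\mathsf a,\qquad\big|\,\|Q\{Z\}\|_F\big|_q\le C\sqrt{sb\mathsf a}\,\big(\sqrt n+\sqrt{b\wedge m}\big).
$$

Next, (A.1) and (A.4) give $|\operatorname{Tr}Q\{Z\}|_q\le C(b\sqrt{smn}+bm)$. Finally, $\operatorname{Tr}P[Z]=\|\mathcal L_ZP^{1/2}\|_F^2$, so the last bound follows from (A.3) with exponent $2q$. ∎

### A.2 Proof of Theorem 3.2

**Moments of a sketch.** For either type, $\mathbb E[\widehat S\mid\Phi]=\operatorname{off}(\Phi\Sigma\Phi^\top)$. We claim that, for symmetric $B$ with zero diagonal,

$$
\operatorname{Var}\big(\langle\widehat S,B\rangle\mid\Phi\big)\le C(1+\|\Phi\|^4)\,\|B\|_F^2/k. \tag{A.6}
$$

Without rounding, the variance is at most $L\|\Phi^\top B\Phi\|_F^2/k$. Rounding of type M adds at most $\|B\|_F^2/k$.

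For type V, write $w=z+e$ with $z=\Phi\mathbf x$. Given $z$, the terms $2e^\top Bz$ and $e^\top Be$ are centered. Their second moments are at most $\|Bz\|^2$ and $\|B\|_F^2$. Since $\mathbb E[\|Bz\|^2\mid\Phi]\le L\|\Phi\|^2\|B\|_F^2$, (A.6) follows.

Every fixed moment of $\|\Phi\|$ is bounded, because $d\le p$. For symmetric $\Delta$, an off-diagonal entry of $\Phi\Delta\Phi^\top$ has second moment $\|\Delta\|_F^2/p^2$ and fourth moment at most $9\|\Delta\|_F^4/p^4$.

**The case $n_2\le p$.** Here $k_1,k_2\le\mathsf N\le p$. Put $A_i=\operatorname{off}(\Phi\Sigma_i\Phi^\top)$, so that $\mathbb E\|A_i\|_F^4\le Cd^4/p^2$. The two sketches are independent given $\Phi$. By (A.6) and the Cauchy–Schwarz inequality,

$$
\mathbb E\operatorname{Var}\big(\langle\widehat S_1,\widehat S_2\rangle\mid\Phi\big)\le C\,\mathbb E\Big[(1+\|\Phi\|^8)\Big(\frac{\|A_2\|_F^2}{k_1}+\frac{\|A_1\|_F^2}{k_2}+\frac{d^2}{k_1k_2}\Big)\Big]\le\frac{Cd^2}{k_1k_2}.
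$$

The variable $\mathbb E[\widehat c\mid\Phi]$ is a $U$-statistic in $d$ standard Gaussian vectors, with kernel $(g^\top\Sigma_1g')(g^\top\Sigma_2g')$. The kernel has mean $\operatorname{Tr}\Sigma_1\Sigma_2$ and variance at most $Cp^2$. Its first projection $g^\top\Sigma_1\Sigma_2g$ has variance at most $Cp$. So this $U$-statistic has variance at most $C(p/d+p^2/d^2)\le Cp^2/d^2$. Altogether,

$$
\mathbb E(\widehat c-\operatorname{Tr}\Sigma_1\Sigma_2)^2\le\frac{Cp^4}{d^2k_1k_2}\le C\mathsf r^2.
$$

The last step uses the table in Section 2.2. The selected design has $d^2k_1k_2\ge c\,\mathcal J(\mathsf N,n_2)$ if $b<pn_2$, and $d^2k_1k_2\ge cp^2n_2^2$ otherwise.

The kernel of $\widehat a_i$ has first projection $\mathbf x^\top\Sigma_i\mathbf x$, whose variance is at most $L^3p$. Its degenerate part is $\langle\mathbf x\mathbf x^\top-\Sigma_i,\mathbf x'\mathbf x'^\top-\Sigma_i\rangle$. This has second moment at most $L^2p^2$, since the covariance operator of $\mathbf x\mathbf x^\top$ has norm at most $L$. Hence

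$$
\mathbb E(\widehat a_i-\operatorname{Tr}\Sigma_i^2)^2\le C(p/n_i+p^2/n_i^2)\le Cp^2/n_2^2 .
$$

Truncation does not increase the error. Rounding adds at most $p/b\le C\mathsf r$, because $\mathcal J(\mathsf N,n_2)\le3b^2p^2$. Thus

$$
\mathbb E\big(\mathbb T-\|\Sigma_1-\Sigma_2\|_F^2\big)^2\le C\mathsf r^2.
$$

For large $C_1$, Chebyshev's inequality bounds the sum of the two error probabilities by $\alpha/2$ at $\theta=2C_1\mathsf r$.

Each transmitted list has at most $\ell$ integers. These have bounded second moments; for type M this uses (A.6) and $k\le p$. For large $M$, Markov's inequality shows that the probability of a coding failure is at most $\alpha/4$. By (2.2), the total length is at most $C\ell+C\log b$. This is at most $b$, and $\ell\ge4$, if $c_0$ is small and $b_0$ is large.

**The case $n_2>p$.** Here $\mathsf N=n_2$, and $\mathsf r\asymp p^2/(dk)$ in both models.

If $w\ne a_1-a_2$, then $\zeta^\top(w-a_1+a_2)$ is uniform modulo $1$. So the probability that a false candidate appears is at most $2^{2-s}|\mathcal W_j|$. This is at most $\alpha/10$ for large $C_2$. The true difference is a candidate whenever it lies in $\mathcal W_j$.

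Under $\mathbf H_0$, the entries of $a_1-a_2$ have bounded second moments by (A.6). Hence $a_1-a_2\in\mathcal W_j$ with probability at least $1-\alpha/10$ for large $M$. Under the alternative, the absence of a candidate leads to the correct decision.

Put $A=\operatorname{off}(\Phi(\Sigma_1-\Sigma_2)\Phi^\top)$. Given $\Phi$, the true value of $\langle D,D'\rangle$ has mean $\|A\|_F^2$ and variance at most $C(1+\|\Phi\|^8)(\|A\|_F^2/k+d^2/k^2)$. So for large $C_1$, with probability at least $1-\alpha/10$,

$$
\big|\langle D,D'\rangle-\|A\|_F^2\big|\le\tfrac12\|A\|_F^2+C_1d/k .
$$

This controls the size.

For the power, we use the Carbery–Wright inequality [5]: a nonzero polynomial $F$ of degree at most four in Gaussian variables satisfies $\mathbb P(|F|\le\epsilon\,\mathbb E|F|)\le C\epsilon^{1/4}$. With $F=\|A\|_F^2$, it gives $\|A\|_F^2\ge cd^2\theta/p^2$ with probability at least $1-\alpha/10$ under $\mathbf H_a(\theta)$. This exceeds $4C_1d/k$ when $\theta=C\mathsf r$.

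The messages have $O(d^2)=O(\ell)$ bits. In the interactive model, site 1 can keep its own message and announce the decision. ∎

### A.3 Proof of Theorem 3.4

Let $\mathcal G=\sigma(\Pi,X_2,Y_1)$. Since transcripts are rectangles, $X_1$ and $Y_2$ are independent given $\mathcal G$. Each is a standard Gaussian matrix conditioned on a section of one side of the rectangle. With $u=\mathbb E[X_1\mid\mathcal G]$ and $v=\mathbb E[Y_2\mid\mathcal G]$, Jensen's inequality gives

$$
\mathbb E\big(\mathbb E[\mathsf H\mid\Pi]\big)^2\le\mathbb E\big(\mathbb E[\mathsf H\mid\mathcal G]\big)^2=\mathbb E\langle u^\top Y_1,X_2^\top v\rangle^2. \tag{A.7}
$$

Primes denote the objects obtained by exchanging the two sites. In particular, for an operator $A'$ on $\mathbb R^{p\times n}$, we define $A'[X]$, $\overline{A'}$ and $A'\{X\}$ through the map $v\mapsto X^\top v$. These operators also act on $\mathbb R^{m\times n}$.

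**Step 1: an exact cancellation.** Use Lemma A.1 to write $\mathbb E[X_1\otimes X_1\mid\mathcal G]=I+P+Q$. Put

$$
T=\mathbb E\big[(X_1\otimes X_1-I)\{Y_1\}\mid\mathcal G\big]=P[Y_1]+R,\qquad R=Q\{Y_1\}-\overline P .
$$

Likewise, $T'=\mathbb E[(Y_2\otimes Y_2-I)\{X_2\}\mid\mathcal G]=P'[X_2]+R'$.

Clearly $\mathbb ET=\mathbb ET'=0$. Conditional independence, followed by the independence of $(X_1,Y_1)$ and $(X_2,Y_2)$, gives

$$
\mathbb E\langle T,T'\rangle=\mathbb E\big\langle(X_1\otimes X_1-I)\{Y_1\},\,(Y_2\otimes Y_2-I)\{X_2\}\big\rangle=0. \tag{A.8}
$$

Now $P[Y_1]\succeq(u^\top Y_1)\otimes(u^\top Y_1)$, and similarly at the other site. So (A.7) is at most $\mathbb E\langle P[Y_1],P'[X_2]\rangle$. Put $\tau=\operatorname{Tr}P[Y_1]$ and $\tau'=\operatorname{Tr}P'[X_2]$. Expanding (A.8), we obtain

$$
\mathbb E\big(\mathbb E[\mathsf H\mid\Pi]\big)^2\le\mathbb E\big[\tau\|R'\|+\tau'\|R\|+\|R\|_F\|R'\|_F\big]. \tag{A.9}
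$$

The next step shows in particular that all these terms are integrable.

**Step 2: the dependence on the transcript.** For a fixed transcript $\pi$, define

$$
h_\pi(x_2)=-\log\mathbb P\big((X_1,x_2)\in\mathcal A_\pi\big).
$$

On $\{\Pi=\pi\}$, the operators $P,Q$ equal functions $P_\pi,Q_\pi$ of $X_2$ alone. We set these to zero where $h_\pi=\infty$. Since $Y_1$ is independent of $X_2$, Lemma A.3 applies conditionally on $X_2$, with $s=1+h_\pi/b$ and $q=4b$.

Let $\xi_\pi=\xi_\pi(X_2,Y_1)$ be any of the four variables in that lemma, and write its bound as $\lambda s$. Since $\mathbb P(\Pi=\pi\mid X_2,Y_1)\le e^{-h_\pi(X_2)}$,

$$
\mathbb E|\xi_\Pi|^q\le\sum_\pi\mathbb E\big[e^{-h_\pi}|\xi_\pi|^q\big]\le2^b\lambda^q\sup_{h\ge0}e^{-h}(1+h/b)^{4b}\le(3\lambda)^q .
$$

Here we used $(1+x)e^{-x/4}<2$ for $x\ge0$. Consequently,

$$
\big|\,\|R\|\,\big|_q\le C\mathsf a,\quad\big|\,\|R\|_F\big|_q\le C\sqrt{\mathsf{at}},\quad|\operatorname{Tr}R|_q\le Cb(n+m),\quad|\tau|_q\le Cb(n+b).
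$$

The primed bounds hold with $m$ and $n$ exchanged, so that $\mathsf a'=m+b$ and $\mathsf t'=b(m+b\wedge n)$.

**Step 3: a dimension-free bound.** Since $\mathbb ET=0$, we have $\mathbb E\tau=-\mathbb E\operatorname{Tr}R$. The last two bounds of Step 2 therefore give $\mathbb E\tau\le C\mathsf t$. Also $|\tau|_2\le Cb(n+b)\le Cb\,\mathsf t$. As $\tau\ge0$, interpolation yields

$$
|\tau|_{q/(q-1)}\le|\tau|_1^{1-2/q}\,|\tau|_2^{2/q}\le C\mathsf t\,b^{1/(2b)}\le C\mathsf t .
$$

By Hölder's inequality, (A.9) is at most

$$
C\big(\mathsf t\mathsf a'+\mathsf t'\mathsf a+\sqrt{\mathsf{at}\,\mathsf a'\mathsf t'}\big)\le C(\mathsf t\mathsf a'+\mathsf t'\mathsf a).
$$

Since $(b\wedge m)(m+b)\le2mb$, and likewise for $n$, we conclude that

$$
\mathbb E\big(\mathbb E[\mathsf H\mid\Pi]\big)^2\le Cb\{mn+(m+n)b\}.
$$

This proves the interactive bound when $b\le p$.

**Step 4: the case $b>p$.** In this step only, condition on $(X_2,Y_2)$. Then $\mathsf H=\langle X_1,\mathcal MY_1\rangle$, where $\mathcal MY=YY_2^\top X_2$. The transcript still partitions the values of $(X_1,Y_1)$ into rectangles.

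Apply Lemma A.1 to the two sides of the realized rectangle. Call the resulting objects $(h,u,P,Q)$ and $(h',v,P',Q')$. As in (A.8),

$$
\mathbb E\langle P+Q,\mathcal M(P'+Q')\mathcal M^*\rangle=0.
$$

Hence

$$
\mathbb E\langle u,\mathcal Mv\rangle^2\le\mathbb E\langle P,\mathcal MP'\mathcal M^*\rangle\le\|\mathcal M\|^2\,\mathbb E\big[4h+4h'+8\sqrt{hh'}\big]\le8b\|\mathcal M\|^2 .
$$

The last inequality holds because $\mathbb E(h+h')$ is the entropy of the transcript.

Now remove the conditioning. By (A.2), applied to a map into $\mathbb R^{p\times1}$,

$$
\mathbb E\|\mathcal M\|^2=\mathbb E\|Y_2^\top X_2\|^2\le C\,\mathbb E\big[m\|Y_2\|^2+\|Y_2\|_F^2\big]\le C\{mn+(m+n)p\}.
$$

This completes the interactive bound.

**Step 5: simultaneous messages.** Return to (A.7). Now $u=\mathbb E[X_1\mid\Pi_1,X_2]$ and $v=\mathbb E[Y_2\mid\Pi_2,Y_1]$. These are independent given $(X_2,Y_1)$. Put

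$$
A=\mathbb E[u\otimes u\mid X_2],\qquad A'=\mathbb E[v\otimes v\mid Y_1].
$$

Jensen's inequality gives $0\preceq A\preceq I$. Lemma A.1 and the entropy bound for $\Pi_1$ give $\operatorname{Tr}A\le4b$, and so $\|A\|_F^2\le4b$. The same bounds hold for $A'$.

The right side of (A.7) equals $\mathbb E\langle A[Y_1],A'[X_2]\rangle$. Since $\langle\overline A,\overline{A'}\rangle\ge0$, it is at most

$$
\mathbb E\langle A\{Y_1\},A'\{X_2\}\rangle+\mathbb E\langle A[Y_1],\overline{A'}\rangle+\mathbb E\langle\overline A,A'[X_2]\rangle .
$$

The operator $A$ is independent of $Y_1$. So (A.5) and Lemma A.2 give $\mathbb E\|A\{Y_1\}\|_F^2\le16n^2b$. Similarly $\mathbb E\|A'\{X_2\}\|_F^2\le16m^2b$. The first term is therefore at most $16mnb$.

For the second term, write $\overline{A'}=I_m\otimes\Omega$, where $\Omega\succeq0$ and $\operatorname{Tr}\Omega\le4b$. Then

$$
\langle A[Y_1],\overline{A'}\rangle=\operatorname{Tr}(\Omega\,Y_1^\top A^\sharp Y_1)\le4b\,\|(A^\sharp)^{1/2}Y_1\|^2 .
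$$

By (A.2) and (A.4), its conditional mean given $X_2$ is at most $Cb(n\|A^\sharp\|+\operatorname{Tr}A)\le Cb(mn+b)$. The third term is symmetric to the second. ∎

### A.4 Proof of Theorem 3.3

#### A.4.1 Wishart scores and random rotations

We first put Theorem 3.4 in the form that we need.

**Lemma A.4.** Let the sites hold independent standard Gaussian matrices $Z\in\mathbb R^{p\times m}$ and $W\in\mathbb R^{p\times n}$. For fixed symmetric $\Lambda,\Lambda'$, put

$$
U=Z\Lambda Z^\top-(\operatorname{Tr}\Lambda)I,\qquad V=W\Lambda'W^\top-(\operatorname{Tr}\Lambda')I .
$$

For all $M_1,M_2\in\mathbb R^{p\times p}$, the decision $\phi$ of a randomized $b$-bit protocol satisfies

$$
\big|\mathbb E[\phi\operatorname{Tr}(UM_1VM_2^\top)]\big|\le C\|\Lambda\|\|\Lambda'\|\|M_1\|\|M_2\|\sqrt{\mathcal J(m,n)}.
$$

*Proof.* By scaling, assume that all four norms are at most one. Form $Z_\pm$ and $W_\pm$ as in (A.5). The four matrices

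$$
Z_+\Lambda,\qquad Z_-,\qquad M_1W_+\Lambda',\qquad M_2W_-
$$

are independent and centered Gaussian, with covariance operators at most $I$. Add independent Gaussian noise to each to obtain standard Gaussian matrices $X_1,X_2,Y_1,Y_2$. Then

$$
\mathbb E[X_1X_2^\top\mid Z]=\tfrac12U,\qquad\mathbb E[Y_1Y_2^\top\mid W]=\tfrac12M_1VM_2^\top .
$$

So the expectation to be bounded is $4\,\mathbb E[\phi\,\mathsf H]$.

A site that holds $(X_1,X_2)$ can draw $Z$ from its conditional law, and the other site can likewise draw $W$. This makes $\phi$ the decision of a randomized protocol of the same class for the inputs of Theorem 3.4. Fix the seed, and apply that theorem with the Cauchy–Schwarz inequality. ∎

For a function $f$ on $SO(p)$ and antisymmetric $E$, put $\partial_Ef(O)=\frac d{ds}f(Oe^{sE})|_{s=0}$. Sums over $E$ run over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. For all $p\times p$ matrices $F,F'$,

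$$
\sum_E\operatorname{Tr}(EF)\operatorname{Tr}(EF')=\operatorname{Tr}(FF'^\top)-\operatorname{Tr}(FF'). \tag{A.10}
$$

**Definition A.1.** A random matrix $X\in\mathbb R^{p\times m}$ has a *Wishart score with constant $\varkappa$* if the following conditions hold.

- $X$ is a function of a standard Gaussian $Z\in\mathbb R^{p\times m}$ and an independent variable $\omega$.
- There are a symmetric matrix $\Lambda=\Lambda(\omega)$ and a fixed invertible matrix $A$ with $\|A\|\|A^{-1}\|\,\mathbb E\|\Lambda\|\le\varkappa$.
- For every bounded Borel $f$, the function $O\mapsto\mathbb Ef(OX)$ is $C^1$, and

$$
\partial_E\,\mathbb Ef(OX)=\mathbb E\big[f(OX)\operatorname{Tr}(A^{-1}EA\,Z\Lambda Z^\top)\big].
$$

**Lemma A.5.** Let $A$ be an invertible $p\times p$ matrix. Each of the following has a Wishart score with constant $C\|A\|\|A^{-1}\|$:

(i) $AZ$, where $Z$ is standard Gaussian;

(ii) $A\Theta$, where $\Theta$ is the upper left $p\times n$ block of a Haar orthogonal matrix of size $k=100(p\vee n)$, and $n\ge2$.

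*Proof.* Put $B=A^{-1}EA$. Then $e^{sE}A=Ae^{sB}$ and $\det e^{sB}=1$. So it suffices to differentiate the density of $Z$ or $\Theta$ along $x\mapsto e^{-sB}x$. In case (i) the score is $\operatorname{Tr}(BZZ^\top)$, and we take $\Lambda=I$.

In case (ii), put $\nu=k-p-n-1\ge4$. The density of $\Theta$ is proportional to $\det(I-\Theta^\top\Theta)^{\nu/2}\mathbf 1\{\|\Theta\|<1\}$; see [10, Chapter 7]. It is $C^1$ with compact support, and the score is

$$
\nu\operatorname{Tr}\big(B\,\Theta(I-\Theta^\top\Theta)^{-1}\Theta^\top\big).
$$

Represent $\Theta=Z(Z^\top Z+Z_0^\top Z_0)^{-1/2}$, where $Z\in\mathbb R^{p\times n}$ and $Z_0\in\mathbb R^{(k-p)\times n}$ are independent and standard Gaussian. Then

$$
\Theta(I-\Theta^\top\Theta)^{-1}\Theta^\top=Z(Z_0^\top Z_0)^{-1}Z^\top .
$$

So we take $\omega=Z_0$ and $\Lambda=\nu(Z_0^\top Z_0)^{-1}$.

By [14, Proposition 10.4], the pseudoinverse of an $(n+l)\times n$ standard Gaussian matrix, with $l\ge4$, has norm exceeding $xe\sqrt{n+l}/(l+1)$ with probability at most $x^{-l}$ for $x\ge1$. Here $l=k-p-n\ge0.98k$, so $\mathbb E\|\Lambda\|\le C$. ∎

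Let $G_t$ be the Brownian motion on $SO(p)$ with generator $\mathcal D=\sum_E\partial_E^2$, started at $I$. Let $O$ be Haar distributed on $SO(p)$. They are independent of each other and of all other variables.

**Lemma A.6.** Let $X\in\mathbb R^{p\times m}$ and $Y\in\mathbb R^{p\times n}$ be independent and have Wishart scores with constant $\varkappa$. Every randomized $b$-bit protocol satisfies

$$
\big|\mathbb E\phi(OX,OY)-\mathbb E\phi(OX,OG_tY)\big|\le C\varkappa^2\,t\sqrt{\mathcal J(m,n)}.
$$

*Proof.* Fix the seed. The law of $G_s$ is invariant under conjugation, so the heat semigroup commutes with every $\partial_E$. Integration by parts with respect to Haar measure gives

$$
\mathbb Ef(O)g(O)-\mathbb Ef(O)g(OG_t)=\int_0^t\sum_E\mathbb E\big[\partial_Ef(O)\,\partial_Eg(OG_s)\big]\,ds .
$$

This holds for smooth $f,g$, and hence for $C^1$ functions by approximation. Apply it to $f_\pi(O)=\mathbb P(OX\in\mathcal A_\pi)$ and $g_\pi(O)=\mathbb P(OY\in\mathcal B_\pi)$, and sum over the rejecting transcripts.

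Let $(A,\Lambda)$ and $(A',\Lambda')$ be the matrices of Definition A.1 for $X$ and $Y$. Let $U,V$ be the corresponding matrices of Lemma A.4. Since $\operatorname{Tr}E=0$, the two scores are $\operatorname{Tr}(EF)$ and $\operatorname{Tr}(EF')$, where $F=AUA^{-1}$ and $F'=A'VA'^{-1}$. By (A.10), for all fixed $O_1,O_2$,

$$
\sum_{\pi\text{ rejecting}}\sum_E\partial_Ef_\pi(O_1)\,\partial_Eg_\pi(O_2)=\mathbb E\Big[\phi(O_1X,O_2Y)\big\{\operatorname{Tr}(FF'^\top)-\operatorname{Tr}(FF')\big\}\Big].
$$

Each trace has the form $\operatorname{Tr}(UM_1VM_2^\top)$ with

$$
\|M_1\|\|M_2\|\le\|A\|\|A^{-1}\|\|A'\|\|A'^{-1}\|.
$$

Condition on the auxiliary variables $\omega,\omega'$, apply Lemma A.4, and average. ∎

**Lemma A.7.** Let $\Sigma$ have spectrum in $[1/2,2]$, and put $\Sigma^\circ=\Sigma-p^{-1}(\operatorname{Tr}\Sigma)I$. If $\|\Sigma^\circ\|_F^2\ge c_*p$ and $0<t\le1/p$, then

$$
\mathbb P\big(\|\Sigma-G_t\Sigma G_t^\top\|_F^2<c_*p^2t/2\big)\le\frac C{c_*p^2}.
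$$

*Proof.* Put $f(G)=\|\Sigma-G\Sigma G^\top\|_F^2$. Direct computation gives $\sum_EE^2=-(p-1)I$ and $\sum_EE\Sigma^\circ E=\Sigma^\circ$. Thus $\mathcal D(G\Sigma^\circ G^\top)=-2p\,G\Sigma^\circ G^\top$, and $\mathcal Df=2p(2\|\Sigma^\circ\|_F^2-f)$. It follows that

$$
\mathbb Ef(G_t)=2\|\Sigma^\circ\|_F^2(1-e^{-2pt})\ge c_*p^2t .
$$

With $\Delta=G^\top\Sigma G-\Sigma$, we have $\partial_Ef=-2\operatorname{Tr}\{E(\Sigma\Delta-\Delta\Sigma)\}$. So (A.10) gives $\sum_E(\partial_Ef)^2\le Cf$. Therefore

$$
\frac d{dt}\operatorname{Var}f(G_t)=-4p\operatorname{Var}f(G_t)+2\,\mathbb E\sum_E(\partial_Ef)^2(G_t)\le C\,\mathbb Ef(G_t).
$$

The mean increases with $t$, so $\operatorname{Var}f(G_t)\le Ct\,\mathbb Ef(G_t)$. Apply Chebyshev's inequality. ∎

#### A.4.2 The communication term

Fix a protocol. Let $\beta(\Sigma_1,\Sigma_2)$ be its rejection probability for Gaussian populations. Below, $o(1)$ refers to $p\to\infty$, uniformly in $n_1,n_2,b,t$ and the protocol.

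We construct a possibly random $\Sigma$ with two properties. First, it satisfies the hypotheses of Lemma A.7, for an absolute $c_*>0$, with probability $1-o(1)$. Second,

$$
\big|\mathbb E\beta(O\Sigma O^\top,O\Sigma O^\top)-\mathbb E\beta(O\Sigma O^\top,OG_t\Sigma G_t^\top O^\top)\big|\le Ct\sqrt{\mathcal J(\mathsf N,n_2)}+o(1). \tag{A.11}
$$

**Case $\mathsf N=n_1$.** Let $\Sigma$ be diagonal, with $\lfloor p/2\rfloor$ entries equal to $2$ and the others equal to $1$. Then $\|\Sigma^\circ\|_F^2\ge p/5$. Lemmas A.5(i) and A.6, applied to the two data matrices, give (A.11).

**Case $\mathsf N=p\vee n_2$.** Let $\Sigma^{-1}=\Gamma\Gamma^\top/(100p)$, where $\Gamma\in\mathbb R^{p\times100p}$ is standard Gaussian. Put $k=100\mathsf N$. Given $\Sigma$, let $\widetilde Y$ have $k$ independent $\mathcal N(0,\Sigma)$ columns. Let $Y$ consist of its first $n_2$ columns, and put $S=\widetilde Y\widetilde Y^\top$.

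For $j\ge p$, the singular values of a $p\times j$ standard Gaussian matrix lie within $2\sqrt p$ of $\sqrt j$ with probability at least $1-2e^{-p/2}$ [8, Theorem II.13]. So, with probability $1-o(1)$, the spectrum of $\Sigma$ lies in $[1/2,2]$ and that of $S/k$ lies in $[1/4,4]$. By the Marchenko–Pastur law, $\|\Sigma^\circ\|_F^2/p$ converges in probability to a positive constant. This gives the first property.

Now condition on a value of $S$ for which $S/k$ has spectrum in $[1/4,4]$. We use two facts.

- The law of $\widetilde Y$ given $\Sigma$ is invariant under right multiplication by orthogonal matrices. Hence $Y=S^{1/2}\Theta$, where $\Theta$ is as in Lemma A.5(ii) and is independent of $(\Sigma,S)$.
- By Bayes' formula, $\Omega=\Sigma^{-1}$ has conditional density proportional to
$$
(\det\Omega)^{(100p+k-p-1)/2}\exp\big\{-\tfrac12\operatorname{Tr}\big(\Omega(100pI+S)\big)\big\}.
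$$
This is a Wishart density. So we may write $\Sigma=(XX^\top)^{-1}$ with $X=(100pI+S)^{-1/2}Z$, where $Z\in\mathbb R^{p\times(100p+k)}$ is standard Gaussian and independent of $\Theta$.

Thus, given $S$, the matrices $X$ and $Y$ are independent and have Wishart scores with an absolute constant.

A site that holds $OX$ can compute $O\Sigma O^\top$ and simulate $n_1$ Gaussian observations with this covariance. The original test is therefore a protocol of the same class with inputs $OX$ and $OG_tY$. Apply Lemma A.6 with $m=100p+k\le200\mathsf N$ and $n=n_2$, and average over $S$. This proves (A.11).

**Conclusion.** Take $t=p^{-1}\wedge c\,\mathcal J(\mathsf N,n_2)^{-1/2}$ and $\theta=c_*p^2t/2$. With probability $1-o(1)$, the first pair of matrices in (A.11) is an admissible null. By Lemma A.7, the second pair belongs to $\mathbf H_a(\theta)$ with probability $1-o(1)$.

The risk is therefore at least $1-Cc-o(1)$. This exceeds $\alpha$ if $c$ is small and $p\ge p_0(\alpha)$. The two matrices in each pair have identical eigenvalues, so the second assertion of Theorem 3.3 is proved.

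#### A.4.3 The sampling term

It remains to show that the risk exceeds $\alpha$ at $\theta=cp/n_2$, even for pooled data. This is the rate of [4]. We give a short proof that keeps the spectra bounded for all $p/n_2$.

Put $j=\lfloor p/2\rfloor$ and $\epsilon^2=c/n_2\le1/4$. Let $K$ be a Haar orthogonal $j\times j$ matrix. Take $\Sigma_1=I$ and $\Sigma_2=I+\Delta$, where

$$
\Delta=\epsilon\begin{pmatrix}0&K\\K^\top&0\end{pmatrix},
$$

padded with zeros if $p$ is odd. Then $\|\Delta\|_F^2=2j\epsilon^2\asymp p/n_2$.

Let $\Delta'$ be an independent copy of $\Delta$. By a Gaussian integral, the $\chi^2$ divergence of this mixture from the null $\Sigma_1=\Sigma_2=I$ satisfies

$$
1+\chi^2=\mathbb E\det(I-\Delta\Delta')^{-n_2/2}=\mathbb E\det(I-\epsilon^2K)^{-n_2}.
$$

By the Molien–Weyl formula, the coefficient of $x^l$ in $\mathbb E\det(I-xK)^{-n_2}$ is the dimension of the space of orthogonally invariant homogeneous polynomials of degree $l$ in $n_2$ vectors. By the first fundamental theorem of invariant theory [22], these invariants are generated by the $n_2(n_2+1)/2$ inner products, each of degree two. Consequently,

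$$
1+\chi^2\le(1-\epsilon^4)^{-n_2(n_2+1)/2}\le e^{2c^2}.
$$

For small $c$, the total variation distance is less than $1-\alpha$, as required.

For $p\ge p_0$, the larger of the two lower bounds is at least $c(p\wedge\mathsf r)$. For $p<p_0$, the inequality $\mathcal J(\mathsf N,n_2)\ge n_2^2$ gives $\mathsf r\le(1+p_0)p/n_2$, so the sampling bound suffices. This proves Theorem 3.3. ∎
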